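# Learning Vision and Language Concepts without Sufficient Variability

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie et al. (2025) proved that captioned images identify discrete textual concepts, continuous visual concepts and the bipartite graph between them. Their theorem rests on sufficient variability, a rank condition that requires more than twice as many captions as visual concepts and forbids any visual concept with a single binary parent. We prove the same conclusions under strictly weaker conditions. For the textual concepts and the graph, it suffices that the likelihood ratios of each visual concept, taken alone, have a nondegenerate critical point. The number of visual concepts is then unrestricted, and the result holds even when these concepts are provably unidentifiable. If the visual concepts have distinct parent sets, a second condition on individual concepts identifies them too. We also treat models with no smoothness and no conditional independence. Under a faithfulness assumption, we give a necessary and sufficient combinatorial criterion for identifying their textual concepts, and recover the concepts from minimum spanning trees.

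## 1 Introduction

Concept learning aims to describe images and text by a few interpretable variables. In text-to-image generation, such a description tells us which changes to a prompt are elementary and which parts of the image they affect. It is trustworthy only if the data determine it.

Xie et al. (2025, Theorem 4.4) gave a nonparametric guarantee of this kind. They first identify the visual concepts by nonlinear independent component analysis (ICA), using the caption as an auxiliary variable. They then treat those concepts as observed and recover the textual concepts and the graph with the theory of Kivva et al. (2021).

The first stage needs *sufficient variability*, which the authors name as the limitation of their theory. The condition restricts the graph as well as the captions. A textual concept with $q$ values can be the only parent of at most $(q-1)/2$ visual concepts, so "with or without glasses" cannot control even one visual concept by itself. A better ICA theorem cannot fully repair this. Once visual concepts outnumber captions, they are never identifiable (Section 6). This leads to our question:

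*Can the textual concepts and the graph be identified without first identifying the visual concepts?*

We show that they can, and make three contributions.

1. **A strict extension of the theorem of Xie et al.** (Theorem 4.5). Sufficient variability asks that certain derivative vectors span $\mathbb R^{2d}$ at every point. For the textual concepts and the graph, we need only one vector of a prescribed pattern in that span, along finitely many coordinate slices. The visual concepts then follow from a triangular condition.
2. **No joint rank condition** (Corollary 4.6). Our hypotheses can be verified one visual concept at a time. For almost all Gaussian mechanisms, the textual concepts and the graph are identifiable exactly when the non-subset condition holds, however many visual concepts there are.
3. **An exact criterion without smoothness or conditional independence** (Theorem 5.3). Here the visual concepts may be of any type and may cause one another. The criterion exposes a parity obstruction specific to binary concepts.

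## 2 Related Work

**Concept learning.** Kivva et al. (2021) identify discrete latent variables and their bipartite graph when the children are observed directly. The non-subset condition is theirs. Kong et al. (2024), Lee & Gu (2025) and Zhang et al. (2026) develop this line, also starting from known coordinates or blocks of the observation. Kivva et al. (2022) allow unknown mixing, but require it to be piecewise affine and the prior to be a Gaussian mixture. The closest result to ours is that of Xie et al. (2025), whose model we adopt. Table 1 summarizes the comparison.

**Causal representation learning.** Sufficient variability comes from Hyvärinen et al. (2019); see also Kong et al. (2022). Fewer environments suffice if the mixing is restricted, for instance to sparse maps (Li et al., 2025) or triangular ones (Montagna & Locatello, 2026). Lachapelle et al. (2024) exploit sparse dependence on an auxiliary variable whose coordinates are given. For us those coordinates are the unknowns.

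Critical points have been used before. Khemakhem et al. (2020a) use non-monotone sufficient statistics to remove a linear ambiguity, after imposing a rank condition. Montagna (2025) uses Hessians of log-likelihood ratios at a critical point to identify a causal graph among observed variables, without identifying the mixing. Our Lemma A.1 is in the same spirit, but follows the kernel of the Hessian along an entire slice.

**Log-linear models.** Section 5 uses the classical analysis-of-variance decomposition, which Trager et al. (2024) apply to embeddings with known factors. Sei et al. (2009) determined the symmetry group of a hierarchical log-linear model under restrictions on the numbers of levels. Theorem 5.3 decides, for all numbers of levels, when such a model determines its factors. Its last step is the square argument familiar from Cartesian products of graphs (Sabidussi, 1960).

Table 1: **Guarantees for discrete concepts and their graph.**

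| Work | Children may be mixed | Nonparametric mixing | Number of children unrestricted |
|---|:-:|:-:|:-:|
| Kivva et al. (2021) | × | × | ✓ |
| Kivva et al. (2022) | ✓ | × | ✓ |
| Xie et al. (2025) | ✓ | ✓ | × |
| This paper | ✓ | ✓ | ✓ |

## 3 Problem Formulation

**Notations.** We write $[n]=\{1,\dots,n\}$. A set used as a subscript selects coordinates. Hats mark the objects of a second model.

**Data-generating processes.** A model $\theta$ generates a caption $t$ and an image $\mathbf i$ by
$$\mathbf z^T\sim p(\mathbf z^T),\qquad \mathbf z^I\sim p(\mathbf z^I\mid \mathbf z^T),\qquad t=g^T(\mathbf z^T),\qquad \mathbf i=g^I(\mathbf z^I).\tag{1}$$
The textual concepts $\mathbf z^T$ lie in a finite product $\Omega=\Omega_1\times\dots\times\Omega_M$, with $q_m=|\Omega_m|\ge2$. Every configuration has positive probability, and $g^T$ is a bijection onto the caption set $\mathcal T$. The visual concepts $z=\mathbf z^I$ lie in a product $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_d$ of open intervals.

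**Concepts and their interactions.** The learner sees $\mathcal T$ as an unstructured set. We write $t_m$ for the $m$-th textual concept of $t$, and $\operatorname{diff}(t,t')=\{m:t_m\neq t'_m\}$. A pair of captions with $\operatorname{diff}(t,t')=\{m\}$ is an *$m$-edit*.

In the bipartite graph $\mathcal G$, visual concept $n$ has parents $\mathrm{Pa}(n)\subseteq[M]$. Its conditional density $p_n(\cdot\mid t)$ depends only on $t_{\mathrm{Pa}(n)}$. For $D\subseteq[M]$, $\mathrm{Ch}(D)$ is the set of visual concepts with a parent in $D$. Let $W_S\subseteq\mathbb R^{\mathcal T}$ be the space of functions of $t$ that depend only on $t_S$.

**Sufficient variability.** Fix a caption $t^0$ and define
$$\gamma_n(x)=\Big(\log\frac{p_n(x\mid t)}{p_n(x\mid t^0)}\Big)_{t\in\mathcal T}\in W_{\mathrm{Pa}(n)},\qquad \Phi(z)=\sum_{n=1}^d\gamma_n(z_n).$$
After transposing its matrix, Condition 4.2-iv of Xie et al. reads:

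> **(SV)** At every $z$, the $2d$ vectors $\gamma_n'(z_n),\gamma_n''(z_n)$ are linearly independent.

These vectors vanish in coordinate $t^0$. Hence (SV) forces
$$2\,\#\{n:\mathrm{Pa}(n)\subseteq S\}\le\prod_{m\in S}q_m-1\qquad\text{for every }S\subseteq[M].\tag{2}$$

## 4 Identification Theory

**Definition 4.1** (Component-wise Identifiability). Latent vectors $\mathbf z$ and $\hat{\mathbf z}$ of two models are *identified component-wise* if they have equally many components and, after a permutation, each $\hat z_k$ is an invertible function of $z_k$.

We first list the assumptions that we keep from Xie et al. Their no-twins and maximality assumptions are not needed separately.

**Condition 4.2** (Generating Process).

- i [Invertibility & Smoothness]: $g^I$ is a diffeomorphism onto the image manifold $\mathcal I$.
- ii [Smooth and Positive Density]: Each $p_n(\cdot\mid t)$ is smooth and positive on $\mathcal Z_n$.
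- iii [Conditional Independence]: $p(z\mid t)=\prod_n p_n(z_n\mid t)$.
- iv [Non-degeneracy]: $p_n(\cdot\mid t)=p_n(\cdot\mid t')$ only if $t_{\mathrm{Pa}(n)}=t'_{\mathrm{Pa}(n)}$.
- v [Non-subset]: $\mathrm{Ch}(l)\not\subseteq\mathrm{Ch}(m)$ for $l\ne m$.

The next two conditions replace (SV).

**Condition 4.3** (Textual Concept and Graph Identification). For every nonempty $D\subseteq[M]$, there is a value $x$ of $z_{\mathrm{Ch}(D)}$ with the following property. At each $z$ with $z_{\mathrm{Ch}(D)}=x$, some $c\in\mathbb R^{\mathcal T}$, which may depend on $z$, satisfies
$$c\cdot\gamma_n'(z_n)=0\ \text{ for all }n,\qquad \{n:c\cdot\gamma_n''(z_n)\ne0\}=\mathrm{Ch}(D).\tag{3}$$

**Interpretation & discussion.** The function $c\cdot\Phi$ is a combination of log-likelihood ratios, so it is an observable function of the image. Equation (3) says that it is stationary at $z$ and curved exactly in the directions of the children of $D$.

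Under (SV), the $2d$ inner products in (3) can be prescribed freely, so the condition holds. The graph offers a much cheaper way to meet it. Take $c=e_t-e_{t'}$, where $\operatorname{diff}(t,t')=D$ and $e_t$ is a standard basis vector. The concepts outside $\mathrm{Ch}(D)$ then drop out identically, and each child can be placed at a critical point of its own likelihood ratio. One pair of captions thus serves any number of children.

**Condition 4.4** (Visual Concept Identification). The visual concepts can be ordered so that each $n$ satisfies at least one of the following.

- i [Own Interaction]: For a dense set of $x\in\mathcal Z_n$, $\ \gamma_n'(x)\notin\sum_{l>n}W_{\mathrm{Pa}(l)}$.
- ii [Own Curvature]: For a dense set of $z\in\mathcal Z$, $\ \gamma_n''(z_n)$ lies outside the span of $\gamma_n'(z_n)$ and the vectors $\gamma_l'(z_l),\gamma_l''(z_l)$ with $l>n$.

**Interpretation & discussion.** Each concept must be told apart only from those that follow it. Under (SV), alternative ii holds for every ordering. Alternative i needs no second derivatives, and it is available because the textual concepts are identified first.

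**Theorem 4.5** (Atomic Concept Identification). *Let $\theta$ and $\hat\theta$ satisfy Conditions 4.2 and 4.3 and give the same law of $(t,\mathbf i)$.*

*(a) The textual concepts are identified component-wise.*

*(b) With the textual concepts so matched, $\mathcal G$ and $\hat{\mathcal G}$ agree up to a permutation of the visual concepts.*

*(c) If $\theta$ also satisfies Condition 4.4, the visual concepts are identified component-wise, by a permutation that preserves parent sets.*

*Under Condition 4.2 and equality of the laws, (SV) for $\theta$ implies Conditions 4.3 and 4.4 for both models.*

**Proof sketch.** At a critical point, the kernel of a Hessian does not depend on the coordinates. The Hessian of $c\cdot\Phi$ is diagonal in both models, so a slice from Condition 4.3 is a coordinate slice in both. On the slice that freezes $\mathrm{Ch}(m)$, the likelihood ratio of two distinct captions is constant exactly when they form an $m$-edit. This identifies the textual concepts. The dimensions of the slices give the graph by Möbius inversion. Finally, we identify the visual concepts one at a time and subtract each from $\Phi$. Appendix A has the full proof.

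**Corollary 4.6** (Conditions on Single Concepts). *Let $\theta$ and $\hat\theta$ satisfy Condition 4.2 and give the same law of $(t,\mathbf i)$. Conclusions (a) and (b) hold if $\theta$ satisfies:*

- *(P1) For each $n$ and any two distinct parent configurations $a,b$, the function $\log p_n(\cdot\mid a)-\log p_n(\cdot\mid b)$ has a critical point with nonzero second derivative.*

*Conclusion (c) holds as well if the parent sets of $\theta$ are nonempty and pairwise distinct, and:*

- *(P2) For each $n$ and a dense set of $x$, the score $a\mapsto\partial_x\log p_n(x\mid a)$ is not a sum of functions that each omit a parent of $n$.*

**Theoretical contribution.** By its last sentence, Theorem 4.5 contains Theorem 4.4 of Xie et al. The extension is strict. Their hypotheses cannot hold on any graph that violates (2), whereas (P1) can be met on every graph. Conclusions (a) and (b) also hold for $d>|\mathcal T|$, where no argument that begins by identifying $\mathbf z^I$ can succeed. Section 6 verifies these claims.

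The proofs of (a) and (b) use conditional independence only through the additivity of $\Phi$. They therefore also cover densities proportional to $f_0(z)\prod_nf_n(z_n\mid t)$ with an arbitrary smooth positive coupling $f_0$, the form studied by Khemakhem et al. (2020b). In that case $f_n$ replaces $p_n$, and non-degeneracy is read up to constant factors.

**Practical implications.** The elementary prompt edits, and the number of visual factors each affects, can be determined by the data even when images are far richer than their captions.

## 5 Textual Concepts without Smoothness or Conditional Independence

We now drop Conditions 4.2–4.4. The variable $z$ may lie in any standard Borel space, and $g^I$ may be any injective Borel map.

Let $\Delta$ be a nonempty family of subsets of $[M]$ that is closed under taking subsets, and put $W_\Delta=\sum_{S\in\Delta}W_S$. Let $Y(\mathbf i)\in\mathbb R^{\mathcal T}$ be the vector of log-likelihood ratios of an image against $t^0$. Let $W$ be the smallest subspace that contains the constants and almost surely contains $Y(\mathbf i)-Y(\mathbf i')$, for independent images $\mathbf i,\mathbf i'$. The law of the data determines $W$.

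**Condition 5.1** (Faithful Factorization).

- i [Factorization]: With respect to a fixed measure, $p(z\mid t)\propto\prod_{S\in\Delta}f_S(z,t_S)$ for positive measurable $f_S$.
- ii [Faithfulness]: $W=W_\Delta$.

**Interpretation & discussion.** Every factor may depend on all of $z$. In particular, the visual concepts may form any causal network with positive conditional densities, with $\Delta$ generated by their sets of textual parents. Part i already gives $W\subseteq W_\Delta$. Part ii says that the permitted interactions all occur.

For example, suppose the visual concepts are conditionally independent. Suppose also that each maximal $S\in\Delta$ is the parent set of a concept whose log-likelihood ratios against one reference configuration are linearly independent modulo constants. If $c\perp W$, then $c\cdot Y$ is constant, and so is each of its independent summands. This gives $c\perp W_S$ for each maximal $S$, so part ii holds. Monotone likelihood ratios are allowed here.

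Call a set of textual concepts *even* if it has even size and all its members are binary. The empty set is even.

**Condition 5.2** (Rigidity). For every $m$ and every nonempty $E\subseteq[M]\setminus\{m\}$, there is a set $U\in\Delta$ such that $U\cup\{m\}\notin\Delta$ and $U\cap E$ is not even.

**Interpretation & discussion.** If at most one concept is binary, this is the non-subset condition for the maximal sets of $\Delta$: for $l\ne m$, some maximal set contains $l$ but not $m$. With more binary concepts it can be stronger. For instance, let $\Delta$ consist of all sets of size at most two, with $M\ge3$. Rigidity holds for ternary concepts. For binary concepts it fails at $E=[M]\setminus\{m\}$.

**Recovering the concepts.** Let $P$ be the orthogonal projection of $\mathbb R^{\mathcal T}$ onto $W$, and set
$$\rho(t,t')=\|P(e_t-e_{t'})\|^2.$$
Form a graph $\mathcal H$ on the captions by joining distinct $t,t'$ unless they are linked by a chain whose steps all have weight less than $\rho(t,t')$. Equivalently, $\mathcal H$ is the union of the minimum spanning trees for $\rho$.

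**Theorem 5.3** (Exact Criterion). *Let $\theta$ satisfy Condition 5.1.*

*(a) If Condition 5.2 holds, the edges of $\mathcal H$ are exactly the edits of a single concept. Moreover, let $\hat\theta$ give the same law and satisfy Condition 5.1. If $\hat M\le M$, or if $\hat\theta$ satisfies Condition 5.2, then the textual concepts are identified component-wise, and $\hat\Delta=\Delta$ after relabeling.*

*(b) If Condition 5.2 fails, there is a model with the same law, the same $\Omega$ and the same $\Delta$, satisfying Condition 5.1, whose textual concepts are not identified component-wise with those of $\theta$.*

**Proof sketch.** Every change of caption that alters concept $m$ has weight at least that of an $m$-edit. Rigidity makes the inequality strict whenever another concept changes too. Each case of equality instead yields a symmetry of $W_\Delta$ that mixes concepts. Appendix B has the full proof.

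## 6 Examples and Limits

**Gaussian mechanisms.** Take any graph satisfying the non-subset condition, and let $p_n(\cdot\mid a)=\mathcal N(\mu_{n,a},1/\lambda_{n,a})$. The log-likelihood ratios are quadratic, so (P1) holds exactly when the precisions $\lambda_{n,a}$ are distinct for each $n$.

The score is $-\lambda_{n,a}(x-\mu_{n,a})$. If $a\mapsto\lambda_{n,a}$ is not a sum of functions that omit a parent, the score is such a sum for at most one $x$, and (P2) holds.

Thus (a) and (b) hold for Lebesgue-almost all parameters. So does (c) when the parent sets are nonempty and distinct. The competing model need not be Gaussian. A small example has two binary concepts and parent sets $\{1\},\{2\},\{1,2\}$. It violates (2) for every nonempty $S$, yet all three conclusions hold.

**Condition 4.3 cannot be deleted.** On that same graph, let the textual concepts be $a,b\in\{\pm1\}$ and let
$$z\mid t\sim\mathcal N\big((a,\ b,\ 3ab-b),\ I_3\big).$$
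The rotated vector $\hat z=\big(z_1,\ (z_2+z_3)/\sqrt2,\ (z_3-z_2)/\sqrt2\big)$ again has identity covariance. With $\hat b=ab$, its mean is $\big(a,\ 3\hat b/\sqrt2,\ (3\hat b-2a\hat b)/\sqrt2\big)$. In each model the third mean takes four distinct values and has a nonzero interaction term. Both models therefore satisfy Conditions 4.2 and 4.4. But $\hat b$ mixes $a$ and $b$.

**The non-subset condition is necessary.** This obstruction is known (Kivva et al., 2021; Zhang et al., 2026). If $\mathrm{Ch}(l)\subseteq\mathrm{Ch}(m)$, exchange two values of $t_l$ whenever $t_m$ takes a chosen value. This mixes two concepts while preserving the graph, non-degeneracy and (P1). Under (P1), the non-subset condition is therefore the exact graphical criterion.

**Visual concepts are never identifiable when $d>|\mathcal T|$.** We use a standard measure-preserving construction, in the spirit of Hyvärinen & Pajunen (1999). The rank of $\Phi$ is at most $|\mathcal T|-1\le d-2$. Near a point of maximal rank, choose coordinates $u$ in which $\Phi$ does not depend on $u_{d-1}$ or $u_d$. Let $\nu$ be the density of $p(\cdot\mid t^0)$ in these coordinates, and let $\psi\neq0$ be a smooth bump function. The flow of
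$$\nu^{-1}\big((\partial_d\psi)\,\partial_{d-1}-(\partial_{d-1}\psi)\,\partial_d\big)$$
preserves $\nu$ and $\Phi$, and hence every $p(\cdot\mid t)$. For small nonzero time, it moves some point but is the identity outside a compact set, so it is not component-wise. Composing $g^I$ with it changes the visual concepts without changing the data.

## 7 Conclusion

The textual concepts and the graph in the model of Xie et al. (2025) can be identified directly, without the visual concepts and without sufficient variability. Once they are known, the visual concepts are also identifiable under a weaker condition than before. Without smoothness or conditional independence, rigidity is the exact criterion for the textual concepts of faithful models.

**Limitations:** Conditions 4.3 and 4.4 are sufficient, and we do not claim that they are necessary for each individual model. Theorem 5.3 recovers only the maximal parent sets and no visual concepts. All results concern the population distribution and require every configuration of textual concepts to occur.

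## A Proof for Theorem 4.5 and Corollary 4.6

The map $h=(\hat g^I)^{-1}\circ g^I:\mathcal Z\to\hat{\mathcal Z}$ is a diffeomorphism, so $\hat d=d$. Equality of the laws gives $p(z\mid t)=\hat p(h(z)\mid t)\,|\det J_h(z)|$ for every $t$. Dividing by the same identity for $t^0$ removes the Jacobian:
$$\Phi=\hat\Phi\circ h.\tag{4}$$

**Step 1: slices.**

**Lemma A.1.** *Let $C\subseteq[d]$ and $\Sigma=\{z:z_C=x\}$. Suppose that at each $z\in\Sigma$, some $c$ satisfies (3) with $C$ in place of $\mathrm{Ch}(D)$. Then $h(\Sigma)=\{\hat z:\hat z_{\hat C}=\hat x\}$ for some $\hat x$ and some $\hat C$ with $|\hat C|=|C|$.*

*Proof.* Fix $z\in\Sigma$ and its vector $c$. Let $H$ be the Hessian of $c\cdot\Phi$ at $z$, and let $\hat H$ be the Hessian of $c\cdot\hat\Phi$ at $h(z)$. Both matrices are diagonal, and $\ker H$ is the tangent space $T_z\Sigma$.

The gradient of $c\cdot\Phi$ vanishes at $z$, so by (4) that of $c\cdot\hat\Phi$ vanishes at $h(z)$. The chain rule therefore gives $H=J_h^\top\hat HJ_h$. Hence $J_h(z)\,T_z\Sigma=\ker\hat H$, which is a coordinate subspace of codimension $|C|$.

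The subspace $J_h(z)\,T_z\Sigma$ varies continuously on the connected set $\Sigma$, and there are finitely many coordinate subspaces. It is therefore constant, say $\{v:v_{\hat C}=0\}$. Thus $h_{\hat C}$ takes a constant value $\hat x$ on $\Sigma$, and $h(\Sigma)$ lies in $\hat\Sigma=\{\hat z_{\hat C}=\hat x\}$.

The set $h(\Sigma)$ is open in $\hat\Sigma$ by the inverse function theorem. It is closed because $h$ is a homeomorphism. Since $\hat\Sigma$ is connected, $h(\Sigma)=\hat\Sigma$. ∎

On $\Sigma$, the function $\Phi_t-\Phi_{t'}$ is a constant plus a sum of functions of the separate free coordinates. It is constant exactly when $p_n(\cdot\mid t)/p_n(\cdot\mid t')$ is constant, and hence equal to one, for every $n\notin C$. By non-degeneracy,
$$\Phi_t-\Phi_{t'}\text{ is constant on }\Sigma\iff t\text{ and }t'\text{ agree on }\bigcup_{n\notin C}\mathrm{Pa}(n).\tag{5}$$
The same statement holds for $\hat\theta$ on $\hat\Sigma$.

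**Step 2: textual concepts.** Fix $m$. Apply Lemma A.1 to the slice that Condition 4.3 provides for $D=\{m\}$, and call the resulting set $\hat C_m$.

By the non-subset condition, every $l\ne m$ has a child outside $\mathrm{Ch}(m)$. So the union in (5) is $[M]\setminus\{m\}$. Put
$$\hat D_m=\{k\in[\hat M]:\widehat{\mathrm{Ch}}(k)\subseteq\hat C_m\}.$$
The corresponding union for $\hat\theta$ is $[\hat M]\setminus\hat D_m$. Equations (4) and (5) now give
$$\operatorname{diff}(t,t')\subseteq\{m\}\iff\widehat{\operatorname{diff}}(t,t')\subseteq\hat D_m.\tag{6}$$

The sets $\hat D_m$ are disjoint. Indeed, if $k\in\hat D_l\cap\hat D_m$ with $l\neq m$, then a $k$-edit of $\hat\theta$ would change no concept of $\theta$. They also cover $[\hat M]$, because any two captions are linked by edits of $\theta$, and these change only concepts in $\bigcup_m\hat D_m$.

By (6) and disjointness, an $l$-edit with $l\ne m$ leaves $\hat t_{\hat D_m}$ unchanged. Hence $\hat t_{\hat D_m}=\varphi_m(t_m)$ for some map $\varphi_m$. The product of these maps is the bijection $(\hat g^T)^{-1}\circ g^T$, so each $\varphi_m$ is a bijection. In particular, each $\hat D_m$ is nonempty and $\hat M\ge M$.

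Exchanging the two models gives $\hat M=M$. Each $\hat D_m$ is then a singleton, which proves (a). From now on, both models use the same labels for the textual concepts and their values.

**Step 3: the graph.** Let $D\subseteq[M]$ be nonempty. Apply Lemma A.1 to its slice $\Sigma$, obtaining $\hat C$ with $|\hat C|=|\mathrm{Ch}(D)|$.

For $m\in D$, the log-likelihood ratio of an $m$-edit is constant on $\Sigma$, and hence on $h(\Sigma)$. By (5) for $\hat\theta$, every child of $m$ in $\hat{\mathcal G}$ lies in $\hat C$. Thus
$$|\widehat{\mathrm{Ch}}(D)|\le|\mathrm{Ch}(D)|.\tag{7}$$
Exchanging the models gives equality.

For $U\subseteq[M]$, the number of $n$ with $\mathrm{Pa}(n)\subseteq U$ is $d-|\mathrm{Ch}([M]\setminus U)|$. Möbius inversion gives
$$\#\{n:\mathrm{Pa}(n)=S\}=\sum_{U\subseteq S}(-1)^{|S\setminus U|}\big(d-|\mathrm{Ch}([M]\setminus U)|\big).$$
Every parent set therefore occurs equally often in the two graphs. This proves (b).

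**Step 4: visual concepts.** Order the concepts of $\theta$ as in Condition 4.4, and regard $\hat z=h(z)$ as a function on $\mathcal Z$. We use induction on $n$. The hypothesis is that, after reordering the concepts of $\hat\theta$:

- for each $l<n$, $\hat z_l$ is an invertible function of $z_l$, and $\widehat{\mathrm{Pa}}(l)=\mathrm{Pa}(l)$;
- for some constant vector $b$,
$$\sum_{l\ge n}\gamma_l(z_l)=\sum_{l\ge n}\hat\gamma_l(\hat z_l)+b.\tag{8}$$

For $n=1$ this is (4). By (b), the parent sets with indices $l\ge n$ form the same multiset in both models.

*Matching concept $n$.* We claim that at each point of a dense set, the covector $dz_n$ is proportional to some $d\hat z_j$ with $j\ge n$.

Suppose alternative i holds. Then no $l>n$ has parent set $\mathrm{Pa}(n)$. So exactly one $j\ge n$ has $\widehat{\mathrm{Pa}}(j)=\mathrm{Pa}(n)$. All terms of (8) other than $\gamma_n$, $\hat\gamma_j$ and $b$ take values in $V=\sum_{l>n}W_{\mathrm{Pa}(l)}$. For $x$ in the given dense set, choose $c\perp V$ with $c\cdot\gamma_n'(x)\ne0$. Then
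$$c\cdot\gamma_n(z_n)=c\cdot\hat\gamma_j(\hat z_j)+c\cdot b\quad\text{on }\mathcal Z.$$
Differentiating proves the claim wherever $z_n=x$.

Suppose alternative ii holds. For $z$ in the given dense set, choose $c$ orthogonal to the stated span with $c\cdot\gamma_n''(z_n)=1$. The inner product of $c$ with (8) has a critical point at $z$. Comparing Hessians there gives
$$dz_n\otimes dz_n=\sum_{j\ge n}\big(c\cdot\hat\gamma_j''(\hat z_j)\big)\,d\hat z_j\otimes d\hat z_j.$$
The left side has rank one and the $d\hat z_j$ are linearly independent. So exactly one coefficient on the right is nonzero, which proves the claim.

The sets $\{z:dz_n\parallel d\hat z_j\}$, for $j\ge n$, are closed and disjoint. Their finite union is dense, so it is all of $\mathcal Z$. By connectedness, one of them is $\mathcal Z$. Rename its index $n$. Then $\hat z_n=h_n(z_n)$ for a function $h_n$ whose derivative never vanishes. Since $h$ is onto, $h_n$ is a diffeomorphism onto $\hat{\mathcal Z}_n$.

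*Removing concept $n$.* Put
$$u(x)=\gamma_n(x)-\hat\gamma_n(h_n(x)),\qquad R=\sum_{l>n}\gamma_l(z_l),\qquad\hat R=\sum_{l>n}\hat\gamma_l(\hat z_l).$$
Equation (8) says that $R+u(z_n)=\hat R+b$.

Under $p(\cdot\mid t^0)$, $R$ is independent of $z_n$. Likewise $\hat R$ is independent of $\hat z_n$, and hence of $z_n$. Conditioning on $z_n=x$ shows that $R+u(x)$ has the same law for almost every $x$. No probability measure on a Euclidean space is invariant under a nonzero translation. So $u$ is constant almost everywhere, and everywhere by continuity. This gives (8) for $n+1$.

Because $u$ is constant, $p_n(\cdot\mid t)/p_n(\cdot\mid t')$ is constant exactly when $\hat p_n(\cdot\mid t)/\hat p_n(\cdot\mid t')$ is. Applying non-degeneracy to edits of a single concept gives $\widehat{\mathrm{Pa}}(n)=\mathrm{Pa}(n)$. This completes the induction and proves (c).

**Step 5: sufficient variability.** The span of the vectors $\gamma_n'(z_n),\gamma_n''(z_n)$ is the span of all first and second partial derivatives of $\Phi$ at $z$. By (4) and the chain rule for $h$ and $h^{-1}$, it equals the corresponding span for $\hat\Phi$ at $h(z)$. So (SV) passes from $\theta$ to $\hat\theta$. Linear independence makes (3) solvable at every point and gives alternative ii of Condition 4.4. ∎

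**Proof of Corollary 4.6.** Let $t\ne t'$, $D=\operatorname{diff}(t,t')$ and $c=e_t-e_{t'}$. For $n\notin\mathrm{Ch}(D)$, the function $c\cdot\gamma_n$ vanishes identically. For $n\in\mathrm{Ch}(D)$, (P1) gives a nondegenerate critical point $x_n$ of $c\cdot\gamma_n$. Hence $\theta$ satisfies Condition 4.3.

The function $c\cdot\Phi$ thus has a critical point whose Hessian has rank $|\mathrm{Ch}(D)|$. In the second model, the same function depends only on the children of $\widehat{\operatorname{diff}}(t,t')$. Therefore
$$|\mathrm{Ch}(\operatorname{diff}(t,t'))|\le|\widehat{\mathrm{Ch}}(\widehat{\operatorname{diff}}(t,t'))|.\tag{9}$$

Condition 4.3 for $\hat\theta$ was used only when we exchanged the models in Steps 2 and 3. Inequality (9) replaces both uses.

- In Step 2, let $k\in\hat D_m$. A $k$-edit is an $m$-edit by (6), so (9) gives $|\widehat{\mathrm{Ch}}(k)|\ge|\mathrm{Ch}(m)|=|\hat C_m|$. Hence $\widehat{\mathrm{Ch}}(k)=\hat C_m$ for every $k\in\hat D_m$. The non-subset condition for $\hat\theta$ makes $\hat D_m$ a singleton.
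- In Step 3, (9) is the reverse of (7).

For (c), order the visual concepts by non-increasing number of parents. The parent sets are distinct, so each $\mathrm{Pa}(l)$ with $l>n$ omits a parent of $n$. Suppose $\gamma_n'(x)\in\sum_{l>n}W_{\mathrm{Pa}(l)}$. Fixing the textual concepts outside $\mathrm{Pa}(n)$ then writes the score at $x$ as a sum of functions that each omit a parent. By (P2), this fails for a dense set of $x$. So alternative i of Condition 4.4 holds for every $n$, and Step 4 applies. ∎

## B Proof for Theorem 5.3

**Step 1: weights.** Identify $\mathbb R^{\mathcal T}$ with $\bigotimes_m\mathbb R^{\Omega_m}$. Let $H_U$ be the tensor product of the zero-sum functions in the factors belonging to $U$ and the constants in the other factors. These spaces are nonzero and mutually orthogonal, and $W=W_\Delta=\bigoplus_{U\in\Delta}H_U$.

The projection $P_U$ onto $H_U$ has entries $|\mathcal T|^{-1}\prod_{l\in U}(q_l\mathbf 1[t_l=t'_l]-1)$. With $D=\operatorname{diff}(t,t')$, this gives
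$$\|P_U(e_t-e_{t'})\|^2=\frac{2}{|\mathcal T|}\Big(\prod_{l\in U}(q_l-1)\Big)\Big(1-\prod_{l\in U\cap D}\frac{-1}{q_l-1}\Big).\tag{10}$$
This quantity vanishes exactly when $U\cap D$ is even.

Fix $m\in D$ and let $\Delta_m=\{U:U\cup\{m\}\in\Delta\}\subseteq\Delta$. Adding or removing $m$ preserves membership in $\Delta_m$. Therefore $Q_m=\sum_{U\in\Delta_m}P_U$ is the tensor product of the identity on $\mathbb R^{\Omega_m}$ with a projection on the remaining factors.

Since $t_m\ne t'_m$, the vectors $Q_me_t$ and $Q_me_{t'}$ are orthogonal. The diagonal of $Q_m$ is constant, so $\|Q_m(e_t-e_{t'})\|^2=2\operatorname{rank}(Q_m)/|\mathcal T|=:r_m$. We conclude that
$$\rho(t,t')=r_m+\sum_{U\in\Delta\setminus\Delta_m}\|P_U(e_t-e_{t'})\|^2\qquad\text{for every }m\in D.\tag{11}$$
No set $U$ in this sum contains $m$.

**Step 2: the graph $\mathcal H$.** By (10) and (11), an $m$-edit has weight $r_m$. Any chain linking its endpoints contains a step that changes $t_m$, and that step has weight at least $r_m$. So every edit of a single concept is an edge of $\mathcal H$. This part does not use rigidity.

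Now assume Condition 5.2, and let $|D|\ge2$. For each $m\in D$, apply the condition with $E=D\setminus\{m\}$. Some term of the sum in (11) is positive, so $\rho(t,t')>r_m$. Changing the concepts in $D$ one at a time therefore gives a chain of strictly lighter steps. So $\{t,t'\}$ is not an edge, and the edges of $\mathcal H$ are exactly the edits.

**Step 3: uniqueness.** The graph $\mathcal H$ depends only on the data. Applying the first part of Step 2 to $\hat\theta$ shows that every edit of $\hat\theta$ is an edit of $\theta$. Call the concept of $\theta$ that it changes its *direction*.

In any cycle of $\mathcal H$, a direction that occurs must occur at least twice. So a triangle has only one direction. A cycle on four distinct captions has either one direction or two alternating ones, because the pattern $m,m,l,l$ with $l\neq m$ would force two vertices to coincide. In both cases, opposite edges have the same direction.

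Fix a concept $k$ of $\hat\theta$. Triangles show that all $k$-edits with the same values of the other concepts share a direction. Squares show that this direction is unchanged when one of those other concepts is edited. So all $k$-edits have a single direction $\pi(k)$.

It follows that $t_m$ is a function of $\hat t_{\pi^{-1}(m)}$. The product of these functions is a bijection, so each is a bijection. In particular, $\pi$ is onto and $\hat M\ge M$.

If $\hat\theta$ satisfies Condition 5.2, exchanging the models gives $\hat M\le M$. Under either hypothesis in (a), $\pi$ is therefore a bijection, and the concepts are identified component-wise. After relabeling, $W_{\hat\Delta}=W_\Delta$. The orthogonal decomposition then gives $\hat\Delta=\Delta$, which proves (a).

**Step 4: necessity.** Suppose Condition 5.2 fails for $m$ and $E$. Fix $a\in\Omega_m$ and, for each $l\in E$, a transposition of $\Omega_l$. Let $\sigma:\Omega\to\Omega$ apply all these transpositions when $t_m=a$, and do nothing otherwise. This map is an involution.

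Let $U\in\Delta$ and $f\in H_U$.

- If $U\in\Delta_m$, then $f\circ\sigma\in W_{U\cup\{m\}}\subseteq W_\Delta$.
- If $U\notin\Delta_m$, then $U\cap E$ is even. Flipping one binary coordinate in $U$ negates $f$, so $f\circ\sigma=f$.

Thus $W_\Delta$ is the same subspace of $\mathbb R^{\mathcal T}$ whether it is formed from $\mathbf z^T$ or from $\hat{\mathbf z}^T=\sigma(\mathbf z^T)$.

Keep $z$, $g^I$ and the joint law of $(t,z)$, and set $\hat g^T=g^T\circ\sigma$. For each $z$, the function $t\mapsto\sum_S\log f_S(z,t_S)$ lies in $W_\Delta$. A fixed linear right inverse of the summation map $\bigoplus_{S\in\Delta}\hat W_S\to W_\Delta$ rewrites it as $\sum_S\log\hat f_S(z,\hat t_S)$, with measurable factors. The new model therefore satisfies Condition 5.1 and gives the same data.

For $l\in E$, the concept $\hat t_l$ depends on both $t_l$ and $t_m$. This proves (b). ∎
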